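# On gauge freedom, masking and intrinsic dimensionality in diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are often implemented by networks in which each output reads only some of the inputs, for instance because attention is causal or receptive fields are finite. The Jacobian of the true score generally has no zero entries, so such a masked network cannot represent it. Exact sampling, however, only requires the score up to a gauge field. We ask which masks admit an exact model once this freedom is used, and give three answers. Firstly, a mask admits an exact model for all bounded data if and only if it contains a causal order. Every other mask fails on a data set of two points. Secondly, no gauge rescues a local network: on generic finite data, some two outputs must together read every input. Finally, a suitable gauge makes global coordinates act as if they were free of noise. As a consequence, one global coordinate gives an exact model of generic finite data, and $d+1$ randomly oriented ones make the conservative error arbitrarily small for any bounded data of intrinsic dimension $d$. For Gaussian data in high ambient dimension, each global coordinate accounts for exactly one intrinsic dimension, whereas score matching gains nothing from it.

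## 1 Introduction

A diffusion model turns noise into data by following a time-dependent vector field. The standard choice is the score $s=\nabla\log p$ of the noisy data density $p$ (Song et al., 2021). Horvat & Pfister (2024) showed that $s+r$ produces the same marginals whenever $\nabla\cdot(pr)=0$, and called this a gauge freedom. They concluded that a network need not be conservative to sample exactly.

Many networks could not represent the score even in principle. A causal network has a triangular Jacobian, which is symmetric only if it is diagonal. More generally, a network may forbid output $i$ to depend on input $j$ for certain pairs $(i,j)$. We call such a pattern a *mask*. Any missing entry rules out the score of some data set, but it need not rule out the whole gauge class of the score. Which masks, then, are compatible with exact sampling, and how does the answer depend on the data?

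Our results give two messages for the design of diffusion models:

1. Without assumptions on the data, causal masks are the only masks that allow exactness. They may need an exponentially large gauge term.
2. For low-dimensional data, almost all of the Jacobian can be masked. It is enough to keep the diagonal and a number of rows and columns set by the intrinsic dimension. The gauge that achieves this is not the one that score matching selects.

Several authors have put the gauge freedom to use. Khelifa et al. (2026) study the component of the score error that affects the marginals. Obzherin & Khrulkov (2026) and Hines (2026) use gauge fields to change discretization errors. Closest to our question, Pao-Huang et al. (2026) train non-conservative fields and report that their objective accommodates a causal mask, while the same mask worsens denoising score matching. Work on local diffusion models (Kamb & Ganguli, 2025; Gottwald et al., 2025) studies masked approximations of the score itself.

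Two parts of the picture are known. Triangular transport maps exist between any two positive densities (Rosenblatt, 1952; Knothe, 1957), and the sufficiency of causal masks follows by differentiating them in time. For Gaussian densities and linear fields, masks define the Lyapunov models of Varando & Hansen (2020), for which Dettling et al. (2023) characterized identifiability. As we will see, the linear theory predicts the wrong class of masks. To our knowledge, the necessity of causality, the obstructions to locality and the results on global coordinates are new.

## 2 Notations and background

Let $y\sim\mu$ be a data point in $\mathbb R^D$ and let $x=y+\sigma z$, with $z\sim\mathcal N(0,I)$ independent of $y$. We write $p$ for the density of $x$, $s=\nabla\log p$ for its score, and $\gamma_y$ for the density of $\mathcal N(y,\sigma^2I)$. In the time $t=\sigma^2$ we have $\partial_tp=\frac12\Delta p$. The noise level $\sigma>0$ is fixed unless stated otherwise. We put $[D]=\{1,\dots,D\}$ and $x_S=(x_j)_{j\in S}$. The standard normal density and distribution function are $g$ and $\Phi$.

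**Exactness:** A *model* is a vector field $v\in L^1(p)$. It is *exact* if
$$\nabla\cdot(pv)=\Delta p \tag{1}$$
in the sense of distributions. This is the gauge freedom condition for $r=v-s$. If $v$ is smooth in $(x,t)$, exact at all times, and $\mathbb E|v|$ is locally integrable in $t$, then the ODE $dx/dt=-v/2$ transports the marginals into each other at positive times (Ambrosio et al., 2008, proposition 8.1.8).

**Conservative error:** A *test function* is a smooth function that is bounded along with each of its derivatives. Define
$$\mathcal R(v,\phi)=\mathbb E[v\cdot\nabla\phi+\Delta\phi]=\mathbb E[(v-s)\cdot\nabla\phi],\qquad 
\mathcal E(v)=\sup_{\phi}\frac{\mathcal R(v,\phi)^2}{\mathbb E|\nabla\phi|^2}, \tag{2}$$
where the supremum is over non-constant test functions. Cutting off $\phi$ shows that $v$ is exact if and only if $\mathcal E(v)=0$.

For $v\in L^2(p)$, $\mathcal E(v)$ is the squared norm of the conservative part of $v-s$. This is the part of the score matching loss $\mathbb E|v-s|^2$ that Horvat & Pfister (2024) identify as relevant for sampling. If $v\in L^2(p)$ and $\mu$ has all moments, then cutting off also allows polynomials $\phi$ in (2).

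**Masks:** A *mask* is a family of sets $S_1,\dots,S_D\subseteq[D]$ with $i\in S_i$. A model *obeys* the mask if each $v_i$ is a function of $x_{S_i}$. This constrains the network from input to output, not layer by layer. We write $\mathcal E^*$ for the infimum of $\mathcal E$ over models that obey the mask. A mask is *causal* if, after reordering the coordinates, $S_i\supseteq\{1,\dots,i\}$ for all $i$.

## 3 Causal masks are the only masks that are exact for all data

Consider data uniform on two points $\pm b$. For $i\ne j$,
$$\partial_js_i=\sigma^{-4}b_ib_j\operatorname{sech}^2(b\cdot x/\sigma^2).$$
Hence only the full mask can represent every score. With the gauge freedom, half of the off-diagonal entries can be removed, and there is essentially one way to remove them.

**Theorem 1 (Universal masks).** *For any mask, the following are equivalent.*

*(a) The mask is causal.*

*(b) Every compactly supported $\mu$ has a model that obeys the mask, is smooth in $(x,t)$ and is exact at every noise level.*

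*(c) For every $\mu$ that is uniform on two points, $\mathcal E^*=0$ at some noise level.*

Thus a non-causal mask has a positive error floor on some two-point data, however large or irregular the model is allowed to be.

**Remark 1.** Gaussian data do not detect this condition. If $p=\mathcal N(0,C)$, then $v=Ax$ is exact when $AC+CA^T=-2I$. Suppose that $j\in S_i$ or $i\in S_j$ for every pair. A symmetric matrix $Q$ orthogonal to $AC+CA^T$ for all masked $A$ satisfies $(QC)_{ij}=0$ for $j\in S_i$. Then $\operatorname{Tr}(QCQC)=0$, so $Q=0$, and the equation is solvable (compare Dettling et al., 2023). For example, the cyclic mask $\{1,2\},\{2,3\},\{3,1\}$ is exact for every Gaussian, although it is not causal.

Next, we ask how large the gauge term has to be.

**Proposition 1.** *(a) If $\mu$ has a smooth density with $-\nabla^2\log\mu\succeq\ell^{-2}I$, then every causal mask admits an exact model with*
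$$\mathbb E|v|^2\le 2D(\ell^2+\sigma^2)/\sigma^4.$$

*(b) Let $\mu$ be uniform on $\pm b$, where $b_1=\sigma$, $b_2=R\ge\sigma$, and $b_j=0$ for all $j\in S_1\setminus\{1\}$. Then every exact model that obeys the mask satisfies*
$$\mathbb E|v-s|^2\ge\frac{c}{\sigma R}\,e^{R^2/2\sigma^2},$$
*with an absolute constant $c>0$.*

After relabeling, part (b) applies to every mask with a missing entry. For the mask $S_i=\{1,\dots,i\}$, it holds for arbitrary $b_3,\dots,b_D$. The first coordinate chooses between the two points without knowing where the second coordinate is. The second must then follow it across a region of very low density.

## 4 Local receptive fields are not sufficient in any gauge

The counterexamples behind theorem 1 may have many identical coordinates, so one could hope that typical data are more forgiving. The next theorem contains those counterexamples, and it also rules out local networks on generic training sets.

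**Theorem 2 (Obstructions).** *In each of the following cases, $\mathcal E^*>0$ at every noise level.*

*(a) The data are uniform on two points, $U$ is the set of coordinates in which they differ, and $U\not\subseteq S_i$ for all $i\in U$.*

*(b) The support of $\mu$ consists of $N\ge2$ points, one of which differs from each of the others in every coordinate, and $S_i\cup S_{i'}\neq[D]$ for all $i,i'$.*

By (b), an exact model of generic finite data needs an output that reads at least half of the inputs. By (a), for two generic points some output must read all of them.

The obstruction in (a) comes from the complex zeros of $p$. Exactness forces the average of $b\cdot v$ over the hyperplane $b\cdot x=c$ to contain the term $\tanh(c/\sigma^2)$, which has poles. If every output misses an input, this average is an entire function of $c$. In the appendix we turn the pole into a bounded test function, which gives the error floor.

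## 5 A few global coordinates are sufficient for low-dimensional data

Theorem 2 shows that some outputs need a wide view. We now show that very few such outputs are needed.

Split the coordinates into a set $H$ of $k$ *hubs* and a set $L$ of *leaves*. The *$k$-hub mask* is
$$S_h=[D]\quad(h\in H),\qquad S_j=H\cup\{j\}\quad(j\in L).$$
The pattern resembles the global tokens of sparse attention (Zaheer et al., 2020). Here, however, a leaf reads only the raw noisy inputs $x_H$, and receives nothing that the hubs have computed from other leaves.

If $k\ll D$, the signal in $x_H$ can be far below the noise. The gauge freedom removes this handicap. Let
$$s^\circ(y_H,x_L)=\mathbb E[-z_L/\sigma\mid y_H,x_L]$$
be the score of the noisy leaves conditioned on the *clean* hubs. For leaf outputs $u:\mathbb R^D\to\mathbb R^L$, let $\bar u(y_H,x_L)=\mathbb E_{z_H}u(y_H+\sigma z_H,x_L)$ be their average over the hub noise. Define a bias term and two variance terms,
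$$B=\mathbb E|\bar u-s^\circ|^2,\qquad V=\mathbb E|u-\bar u|^2,\qquad V'=\sigma^2\,\mathbb E\|\nabla_L(u-\bar u)\|_F^2 .$$

**Theorem 3 (Variance can be gauged away).** *Let $\mu$ be compactly supported or Gaussian. Every polynomial map $u$ can be completed by hub outputs to a smooth model $v$ with $v_L=u$ and*
$$\mathcal E(v)\le B,\qquad \mathbb E|v-s|^2\le B+2V+V'. \tag{3}$$
*Consequently, every mask that contains the $k$-hub mask satisfies*
$$\mathcal E^*\le\sum_{j\in L}\mathbb E\operatorname{Var}\big(s^\circ_j\mid y_H,\,x_{S_j\setminus H}\big). \tag{4}$$

The right-hand side of (4) is the least score matching error of a masked model that is told the clean hubs. By (3), the leaves should aim for an unbiased estimate rather than a posterior mean, because the variance enters only the gauge term. The hub outputs are the conditional expectation of an explicit function of $(x,y)$, so they solve an ordinary regression problem.

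**Corollary 1.** *Let $\mu$ be compactly supported and consider the $k$-hub mask. In (b)–(d), the data are first rotated by a uniformly random orthogonal matrix, and the conclusions hold almost surely.*

*(a) If $y_L$ is a polynomial function of $y_H$, there is a smooth model that is exact at every noise level. In particular, one hub suffices for any finite data set whose points have distinct hub coordinates.*

*(b) If $\mu$ lies in a $d$-dimensional subspace and $k\ge d$, there is an exact model. For $k\ge d+2$, its ratio $\mathbb E|v-s|^2/\mathbb E|s|^2$ is at most $2d/(k-d-1)$ on average over the rotation.*

*(c) If $\mu$ lies on a smooth closed $d$-dimensional submanifold and $k>2d$, then for every $m$ there are models with $\mathcal E(v)=O(\sigma^m)$ and $\mathbb E|v-s|^2=O(\sigma^{-2})$ as $\sigma\to0$.*

*(d) If $\mu$ is carried by a Borel set of Hausdorff dimension less than $k$, then $\mathcal E^*=0$ at every noise level.*

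With one hub, only $3D-2$ entries of the Jacobian are allowed to be non-zero. For two generic points, its full row cannot be dispensed with, by theorem 2(a).

When $y_L=My_H$ is linear, the construction is a constant skew-symmetric gauge,
$$v_H=s_H+M^Ts_L,\qquad v_L=s_L-Ms_H=\frac{Mx_H-x_L}{\sigma^2},\qquad \mathbb E|v-s|^2\le\frac{2\|M\|_F^2}{\sigma^2}. \tag{5}$$
For two points $\pm b$ with $b_1=\sigma$ and $b_2=R$, using the first coordinate as a hub therefore costs at most $2|b|^2/\sigma^4$. The triangular mask, with quadratically many entries, has a cost exponential in $R^2/\sigma^2$.

**One hub per intrinsic dimension:** The bias bound in (3) is asymptotically attained, and the hubs help only in the right gauge.

**Theorem 4.** *Fix $d$, $k$ and $\sigma$. Let $\mu$ be the standard Gaussian on a uniformly random $d$-dimensional subspace of $\mathbb R^D$. Among square-integrable models that obey the $k$-hub mask, let $v^{\rm SM}$ minimize the score matching loss. Then, in probability as $D\to\infty$,*
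$$\inf_v\mathcal E(v)\to\frac{\max(d-k,0)}{\sigma^4(1+\sigma^2)},\qquad\qquad \mathcal E(v^{\rm SM})\to\frac{d}{\sigma^4(1+\sigma^2)},$$
*where the infimum is over the same class.*

## 6 Discussion

We have asked which dependencies a diffusion model needs when it only has to match the score up to a gauge. For arbitrary bounded data, it needs a causal order. For data of intrinsic dimension $d$ in generic orientation, $d+1$ hubs make the conservative error arbitrarily small, and fewer than $d$ can fail.

Our lower bounds concern models that follow the marginals of the diffusion. They do not exclude reaching the data along another path, and the error floors in theorem 2 may be small. On the positive side, the gauge term can be very large for finite data in corollary 1(a), and we do not bound it in (d). In (c) and (d) we control the conservative error, which does not by itself bound the error of the ODE sampler.

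Two questions remain open. We do not know whether $d$ hubs suffice for curved $d$-dimensional manifolds. We also do not know whether generic data with three or more points always require one output that reads every input.

As a takeaway, the score matching loss can seriously underestimate what a masked architecture is able to do. In theorem 4 with $k\ge d$, the architecture contains an exact model, yet the minimizer of that loss does no better asymptotically than a network without hubs.

## References

- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- V. Bogachev, A. Kolesnikov, K. Medvedev. Triangular transformations of measures. *Sbornik: Mathematics*, 2005.
- P. Dettling, R. Homs, C. Améndola, M. Drton, N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.*, 2023.
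- G. Gottwald, S. Liu, Y. Marzouk, S. Reich, X. Tong. Localized diffusion models. Preprint, 2025.
- C. L. Hines. Gauge freedom as a numerical design variable in generative dynamics. arXiv:2612.26990, 2026.
- C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.
- M. Kamb, S. Ganguli. An analytic theory of creativity in convolutional diffusion models. *ICML*, 2025.
- N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.
- H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
- Y.-A. Ma, T. Chen, E. Fox. A complete recipe for stochastic gradient MCMC. *NeurIPS*, 2015.
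- E. Obzherin, V. Khrulkov. Finite-step geometry of marginal-preserving velocity fields in generative flows. arXiv:2610.37936, 2026.
- P. Pao-Huang, X. Qiu, S. Ermon. Generative modeling with flux matching. arXiv:2605.07319, 2026.
- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.
- J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 2012.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- G. Varando, N. R. Hansen. Graphical continuous Lyapunov models. *UAI*, 2020.
- M. Zaheer et al. Big Bird: transformers for longer sequences. *NeurIPS*, 2020.

## A Proof of theorem 1

**(a) implies (b).** Order the coordinates causally and consider the Rosenblatt map $F_t$ with components
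$$F_{t,i}(x)=\mathbb E\big[\Phi((x_i-y_i)/\sqrt t)\mid x_{<i}\big].$$
Here $x_i$ is a parameter and the expectation is over the posterior of $y$ given $x_{<i}$. The map is smooth in $(x,t)$. Its Jacobian is lower triangular, with the positive conditional densities $q_i=p(x_i\mid x_{<i})$ on the diagonal. It is a diffeomorphism onto $(0,1)^D$ that sends $p$ to the uniform law.

The flow $F_t^{-1}\circ F_{t_0}$ therefore transports the marginals. Its velocity is $-v/2$, where
$$v=2(\nabla F_t)^{-1}\partial_tF_t,\qquad\text{that is,}\qquad q_iv_i=2\partial_tF_{t,i}-\sum_{j<i}v_j\,\partial_jF_{t,i}. \tag{6}$$
By induction, $v_i$ depends only on $x_{\le i}$. The continuity equation and $\partial_tp=\frac12\Delta p$ give (1).

It remains to check integrability. Below, $C$ depends on $D$ and the support of $\mu$, and is locally bounded in $t>0$. Differentiating the posterior weights with respect to $t$ or $x_j$, $j<i$, produces the term
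$$\mathbb E\Big[\big(\Phi(\tfrac{x_i-y_i}{\sqrt t})-\Phi(\tfrac{x_i}{\sqrt t})\big)\big(\lambda-\mathbb E[\lambda\mid x_{<i}]\big)\Bigm| x_{<i}\Big],$$
where $\lambda$ is the corresponding derivative of $-|x_{<i}-y_{<i}|^2/2t$. The first factor has $L^1(dx_i)$ norm $|y_i|\le C$. The second is bounded by $C$ for the derivative in $x_j$, and by $C(1+|x_{<i}|)$ for the derivative in $t$. The explicit time derivative of $\Phi((x_i-y_i)/\sqrt t)$ has $L^1(dx_i)$ norm at most $C$. Hence (6) gives
$$\mathbb E|v_i|\le C\,\mathbb E\Big[1+|x|+\sum_{j<i}|v_j|\Big],$$
which is finite by induction.

**(b) implies (c).** This is immediate.

**(c) implies (a).** Let $U\subseteq[D]$ be non-empty. Apply theorem 2(a), which is proved independently in appendix C, to the two points $\pm\mathbf 1_U$. By (c), some $i\in U$ satisfies $U\subseteq S_i$. Starting with $U=[D]$, place such an index last, remove it from $U$, and repeat. The resulting order is causal. $\square$

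## B Proof of proposition 1

**(a)** The field (6) is well defined and satisfies (1) without compact support. Strong log-concavity is preserved by Gaussian convolution, and $-\nabla^2\log p\succeq\kappa I$ with $\kappa=(\ell^2+t)^{-1}$.

We use the following inequality of Bogachev et al. (2005). If $-\nabla^2\log p\succeq\kappa I$ and $T$ is the increasing triangular map from $p$ to a density $q$, then
$$\mathbb E|T(x)-x|^2\le\tfrac2\kappa\operatorname{KL}(q\,\|\,p).$$
Take $T=F_{t+h}^{-1}\circ F_t$. By joint convexity, the relative entropy is at most that of $\mathcal N(0,(t+h)I)$ with respect to $\mathcal N(0,tI)$, which is $Dh^2/4t^2+o(h^2)$. Since $(T(x)-x)/h\to-v(x)/2$, Fatou's lemma gives $\mathbb E|v|^2\le2D/(\kappa t^2)$.

**(b)** Rescale so that $\sigma=1$, and let $\bar r_i=\mathbb E[v_i-s_i\mid x_1,x_2]$ for $i=1,2$. By Jensen's inequality, it suffices to bound $\mathbb E\bar r_2^2$ from below. Let $\bar p$ be the density of $(x_1,x_2)$. Test functions of $(x_1,x_2)$ show that $\nabla\cdot(\bar p\bar r)=0$.

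Apart from $x_1$, the output $v_1$ reads only pure noise coordinates. So $\mathbb E[v_1\mid x_1,x_2]$ is a function of $x_1$ alone. Test functions of $x_1$ and integrability force it to be the marginal score $-x_1+\tanh x_1$. Thus $\bar r_1=\tanh x_1-\tanh(x_1+Rx_2)$, that is,
$$\bar p\,\bar r_1=a(x_1)\big[g(x_2+R)-g(x_2-R)\big],\qquad a=\tfrac12e^{-1/2}\,g\operatorname{sech}.$$
Since $\bar p\bar r_2$ is integrable, the divergence condition determines it:
$$\bar p\,\bar r_2=-a'(x_1)\big[\Phi(x_2+R)-\Phi(x_2-R)\big].$$
On the strip $|x_2|\le1/R$, the bracket is at least $1/3$ and $\bar p\le e^{1-R^2/2}$. Integrating $(\bar p\bar r_2)^2/\bar p$ over the strip gives $\mathbb E\bar r_2^2\ge cR^{-1}e^{R^2/2}$. Undoing the scaling finishes the proof. $\square$

## C Proof of theorem 2

Rescale so that $\sigma=1$. In each case we construct a test function $\phi$ for which $\mathcal R(v,\phi)$ is the same non-zero number for all models that obey the mask. By (2), this implies $\mathcal E^*>0$.

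Let $A_j^af=\int f(x)\,g(x_j-a)\,dx_j$ denote averaging over the $j$-th variable. Operators that act on different variables commute. Distinct translates of $g$ are linearly independent. Hence, for finitely many distinct values $a$, we can find $h\in C_c^\infty(\mathbb R)$ with any prescribed values of $\int h\,g(\cdot-a)$.

### Part (a)

After a translation, the points are $\pm b$. The coordinates outside $U$ are independent noise. Our test function will depend only on $x_U$, so we may average each $v_i$, $i\in U$, over the other coordinates. We can thus assume that all $b_j\ne0$ and that every $S_i$ omits some coordinate. Note that
$$p(x)=e^{-|b|^2/2}\cosh(b\cdot x)\,\gamma_0(x). \tag{7}$$

*The test functions.* Choose $h_j^\pm\in C_c^\infty(\mathbb R)$ with $\int h_j^\pm\,g(\cdot\mp b_j)=1$ and $\int h_j^\pm\,g(\cdot\pm b_j)=0$. Put
$$T_j=h_j^+(x_j)A_j^{b_j}+h_j^-(x_j)A_j^{-b_j},\qquad\text{so that}\qquad A_j^{\pm b_j}(1-T_j)=0 .$$
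For $c\in\mathbb R$, define
$$\phi_c=\Big(1-\prod_j(1-T_j)\Big)\mathbf 1\{b\cdot x>c\}.$$
Every term of the expanded product contains at least one average. So $\phi_c$ is a finite signed sum of functions
$$\prod_{j\in J}h_j^{\epsilon_j}(x_j)\ \Phi\Big(\frac{\sum_{j\notin J}b_jx_j+\sum_{j\in J}\epsilon_jb_j^2-c}{|b_J|}\Big),\qquad J\ne\emptyset,\ \ \epsilon_j=\pm .$$
The function $\Phi$ is entire, and it and each of its derivatives are bounded on every horizontal strip. This formula therefore defines a complex-valued test function for each $c\in\mathbb C$, and $c\mapsto\mathcal R(v,\phi_c)$ is entire.

*Real $c$.* First let $v_i\in C_c^\infty(\mathbb R^{S_i})$. Integration by parts gives
$$\mathcal R(v,\phi_c)=\sum_i\int\phi_c\,\rho_i\,dx,\qquad \rho_i=\partial_i(\partial_ip-pv_i).$$
Pick $j\notin S_i$. As a function of $x_j$, $\rho_i$ is a linear combination of $g(x_j-b_j)$ and $g(x_j+b_j)$. Hence $\int\rho_i\,(1-T_j)f\,dx=0$ for every bounded $f$, and
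$$\mathcal R(v,\phi_c)=\int_{b\cdot x>c}\nabla\cdot(\nabla p-pv)\,dx .$$
Write $[f](c)$ for the density of the image of $f\,dx$ under $x\mapsto b\cdot x$. The divergence theorem and (7) give
$$\mathcal R(v,\phi_c)=-|b|^2\,[p]'(c)+e^{-|b|^2/2}\cosh(c)\sum_ib_i\,[\gamma_0v_i](c), \tag{8}$$
where $[p](c)=e^{-|b|^2/2}\cosh(c)\,g(c/|b|)/|b|$.

*Complex $c$.* Since $v_i$ does not depend on some $x_j$, the function $[\gamma_0v_i]$ is the convolution of a finite signed measure with $\mathcal N(0,b_j^2)$. It is therefore entire, and (8) holds for all $c\in\mathbb C$. At $c=\mathrm i\pi/2$ we have $\cosh c=0$ and $\sinh c=\mathrm i$. For $\phi=\operatorname{Im}\phi_{\mathrm i\pi/2}$, this yields
$$\mathcal R(v,\phi)=-\frac{|b|}{\sqrt{2\pi}}\exp\Big(\frac{\pi^2}{8|b|^2}-\frac{|b|^2}2\Big)\neq0 .$$
The fields considered so far are $L^1(p)$-dense among models that obey the mask, and $\mathcal R(\cdot,\phi)$ is continuous on $L^1(p)$. The identity therefore holds for all such models.

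### Part (b)

Let $\mu=\sum_nw_n\delta_{y^n}$, where $y^1$ is the distinguished point. Choose $h_j\in C_c^\infty(\mathbb R)$ such that $\int h_j\,g(\cdot-y^n_j)$ equals $1$ for $n=1$ and $0$ for $n\ge2$. This time put $T_j=h_j(x_j)A_j^{y_j^1}$. Then
$$A_j^{y^1_j}(1-T_j)=0,\qquad A_j^{y_j^n}T_j=0\quad(n\ge2). \tag{9}$$
For $J\subseteq[D]$, let $T_J=\prod_{j\in J}T_j\prod_{j\notin J}(1-T_j)$, so that $\sum_JT_J=1$. Let $\mathcal J$ be the family of sets that contain the complement of some $S_i$, and put $\mathcal M=\sum_{J\in\mathcal J}T_J$. This operator preserves test functions.

Write $A^{n,i}=\prod_{j\notin S_i}A_j^{y^n_j}$. Every $J\notin\mathcal J$ omits some $j\notin S_i$. Every $J\in\mathcal J$ contains some $j\notin S_i$, because by assumption the complements of any two receptive fields intersect. With (9), these two observations give, for every $i$,
$$A^{1,i}\mathcal M=A^{1,i},\qquad A^{n,i}\mathcal M=0\quad(n\ge2). \tag{10}$$

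Now
$$\mathcal R(v,f)=\sum_{n,i}w_n\int\gamma_{y^n}\,(v_i\,\partial_if+\partial_i^2f)\,dx,$$
and the $(n,i)$ term depends on $f$ only through $A^{n,i}f$. Let $\alpha=w_1\gamma_{y^1}/p$ be the posterior probability of $y^1$, which is a non-constant test function. By (10),
$$\mathcal R(v,\mathcal M\alpha)=\mathbb E\big[\alpha\,(v\cdot\nabla\alpha+\Delta\alpha)\big].$$
For $\phi=2\mathcal M\alpha-\alpha^2$, the terms that contain $v$ cancel, and
$$\mathcal R(v,\phi)=-2\,\mathbb E|\nabla\alpha|^2\ne0 .\qquad\square$$

## D Proof of theorem 3

We build a gauge field for each $\gamma_y$ from a skew-symmetric potential, as in Ma et al. (2015). We then average over the posterior, as in conditional flow matching (Lipman et al., 2023).

For fixed $(y_H,x_L)$, write $u_j-\bar u_j=\sum_{n\ge1}u_j^{(n)}$, where $u_j^{(n)}$ is the Hermite component of degree $n$ in $z_H=(x_H-y_H)/\sigma$. Take the standard solution of the Gaussian Stein equation,
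$$\Theta_j=\sigma^2\sum_{n\ge1}\tfrac1n\nabla_Hu_j^{(n)}\in\mathbb R^H .$$
This is a polynomial in $(x,y_H)$. The identity $\sigma^2\nabla_H\cdot(\gamma_y\nabla_Hu_j^{(n)})=-n\gamma_yu_j^{(n)}$ and orthogonality give
$$\gamma_y(u_j-\bar u_j)=-\nabla_H\cdot(\gamma_y\Theta_j),\qquad \sum_j\mathbb E|\Theta_j|^2\le\sigma^2V. \tag{11}$$
The construction commutes with derivatives in $x_L$, so also $\sum_j\mathbb E\|\nabla_L\Theta_j\|_F^2\le V'$.

Define a vector field $r^y$ by
$$r^y_L=u-\bar u,\qquad r^y_H=\gamma_y^{-1}\sum_{j\in L}\partial_j(\gamma_y\Theta_j)=\sum_{j\in L}\big(\partial_j\Theta_j-\sigma^{-1}z_j\Theta_j\big).$$
By (11) and the equality of mixed derivatives, $\nabla\cdot(\gamma_yr^y)=0$. Put $r=\mathbb E[r^y\mid x]$. Then $pr=\int\gamma_yr^y\,d\mu(y)$, so $r$ is smooth and $\nabla\cdot(pr)=0$. It lies in $L^2(p)$ by Jensen's inequality. Our model is
$$v_L=u,\qquad v_H=s_H+r_H=\mathbb E[-z_H/\sigma+r_H^y\mid x].$$

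*The conservative error.* Since $z_H$ is independent of $(y,z_L)$, we have $s^\circ=\mathbb E[-z_L/\sigma\mid y_H,x]$, and hence $\mathbb E[s^\circ\mid x]=s_L$. The field $v-s-r$ therefore vanishes on the hubs and equals $\mathbb E[\bar u-s^\circ\mid x]$ on the leaves. As $r$ is orthogonal to gradients,
$$\mathcal E(v)\le\mathbb E|v-s-r|^2\le B .$$

*The score matching loss.* On the leaves, Jensen's inequality gives
$$\mathbb E|u-s_L|^2\le\mathbb E|u-s^\circ|^2=V+B.$$
For the hubs, fix $(y,z_H)$. For a polynomial field $w$ on $\mathbb R^L$, two Gaussian integrations by parts give
$$\mathbb E_{z_L}(\nabla_L\cdot w-\sigma^{-1}z_L\cdot w)^2=\sigma^{-2}\,\mathbb E_{z_L}|w|^2+\mathbb E_{z_L}\operatorname{Tr}\big[(\nabla_Lw)^2\big].$$
Apply this to $w=(\Theta_{j,h})_{j\in L}$, bound the trace by the squared Frobenius norm, and sum over $h\in H$. We obtain $\mathbb E|r_H|^2\le\mathbb E|r^y_H|^2\le V+V'$, which proves (3).

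*The bound (4).* Every polynomial $\bar u_j$ in $(y_H,x_{S_j\setminus H})$ is the average of the polynomial $u_j=e^{-\sigma^2\Delta_H/2}\bar u_j$, which obeys the mask. The law of $(y_H,x_{S_j\setminus H})$ has an exponential moment, so polynomials are dense in its $L^2$ space. Let $\bar u_j$ tend to $\mathbb E[s_j^\circ\mid y_H,x_{S_j\setminus H}]$. Then $B$ tends to the right-hand side of (4). $\square$

## E Proof of corollary 1

If $y_L=f(y_H)$ almost surely, then $s^\circ=(f(y_H)-x_L)/\sigma^2$. For $u=(\hat f(x_H)-x_L)/\sigma^2$, we have $V'=0$ and
$$B=\sigma^{-4}\,\mathbb E\big|\mathbb E[\hat f(x_H)\mid y_H]-f(y_H)\big|^2,\qquad V=\sigma^{-4}\,\mathbb E\big|\hat f(x_H)-\mathbb E[\hat f(x_H)\mid y_H]\big|^2 .$$

**(a)** For polynomial $f$, take $\hat f=e^{-\sigma^2\Delta/2}f$. Then $B=0$, and the model of appendix D is smooth in $(x,\sigma)$. For finite data with distinct hub coordinates, Lagrange interpolation provides $f$.

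**(b)** The rotated subspace has the law of the column span of a standard Gaussian matrix $G\in\mathbb R^{D\times d}$. For $k\ge d$, the block $G_H$ has rank $d$ almost surely. Hence $y_L=My_H$, with $M=G_LG_H^+$ and $G_H^+$ the pseudoinverse. The choice $\hat f(x_H)=Mx_H$ gives $B=0$, $\Theta=M$ and $V=\|M\|_F^2/\sigma^2$, which proves (5). For $k\ge d+2$, the mean of the inverse Wishart distribution gives
$$\mathbb E_G\|M\|_F^2=(D-k)\,\mathbb E_G\operatorname{Tr}\big[(G_H^TG_H)^{-1}\big]=\frac{(D-k)\,d}{k-d-1}.$$
The normal directions alone give $\mathbb E|s|^2\ge(D-d)/\sigma^2$, and the claim follows.

**(c)** By Whitney's projection argument, for $k>2d$ almost every projection to $\mathbb R^k$ embeds the manifold. Hence $y_L=f(y_H)$ for a smooth compactly supported $f$. Take $\hat f=\sum_{n\le m}(-t\Delta/2)^nf/n!$. Then
$$\partial_t\big(e^{t\Delta/2}\hat f\big)=e^{t\Delta/2}\,\tfrac{\Delta}{2}\,\frac{(-t\Delta/2)^m}{m!}f=O(t^m)$$
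uniformly in space, so $B=O(\sigma^{4m})$. The functions $\hat f$ are uniformly Lipschitz for $\sigma\le1$, so $V=O(\sigma^{-2})$. Finally, replace $\hat f$ by a polynomial within $\sigma^{2m+2}$ in $L^2$ of the law of $x_H$. This changes $\sqrt B$ and $\sqrt V$ by at most $\sigma^{2m}$, and theorem 3 applies.

**(d)** Barański et al. (2020) prove the following. If a probability measure on $\mathbb R^D$ is carried by a Borel set of Hausdorff dimension less than $k$, then almost every linear map to $\mathbb R^k$ is injective on a Borel set of full measure. This property depends only on the kernel of the map, so it holds for $y\mapsto y_H$ after almost every rotation. Then $y_L=f(y_H)$ for a Borel function $f$, each $s_j^\circ$ is a function of $(y_H,x_j)$, and the right-hand side of (4) vanishes. $\square$

## F Proof of theorem 4

Let $\Pi$ be the orthogonal projection onto the data subspace, realized as the column span of $G$ as above. The covariance of $x$ is $C=\sigma^2I+\Pi$. For $k\ge d$, the model (5) is exact, so the first limit needs proof only for $k<d$.

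*Upper bound.* Let $K$ be the orthogonal projection onto the vectors of the data subspace whose hub coordinates vanish. It has rank $d-k$ almost surely, and we also regard it as a matrix on $\mathbb R^L$. Given $y_H$, we have $y_L\sim\mathcal N(My_H,K)$ for some matrix $M$. Hence $s^\circ=-(\sigma^2I+K)^{-1}(x_L-My_H)$. For $u=(Mx_H-x_L)/\sigma^2$,
$$\bar u-s^\circ=-\frac{K(x_L-My_H)}{\sigma^2(1+\sigma^2)},\qquad B=\frac{d-k}{\sigma^4(1+\sigma^2)} .$$
Theorem 3 gives the upper bound.

*Lower bound.* Let $P$ be the orthogonal projection of $\mathbb R^L$ onto the orthogonal complement of the column span of $G_L$. Put $\eta=\max_{j\in L}(1-P_{jj})$. We have $G_L^TG_L/D\to I$, and the largest squared row norm of $G$ is $O(\log D)$ in probability. So both $\eta$ and $\max_i\Pi_{ii}$ tend to $0$ in probability.

We match diagonals as in Saunderson et al. (2012). The entrywise square of $P$ satisfies
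$$P\circ P=I-2\operatorname{Diag}(I-P)+(I-P)\circ(I-P)\succeq(1-2\eta)I .$$
For $\eta<1/2$, solve $(P\circ P)\lambda=(K_{jj})_{j\in L}$ and put $W=P\operatorname{Diag}(\lambda)P$. Then $W$ and $K$ have the same diagonal. Since $KP=0$, we have $K_{jj}\le\eta$, and so
$$\|W\|_F^2=\lambda^T(P\circ P)\lambda\le\frac{\sum_jK_{jj}^2}{1-2\eta}\le\frac{\eta\,(d-k)}{1-2\eta}\to0 .$$

Extend $W$ by zeros in the hub rows and columns, and set
$$Q=\frac K{1+\sigma^2}-\frac W{\sigma^2},\qquad \phi(x)=\tfrac12x^TQx .$$
Since $K\Pi=K$ and $W\Pi=0$, we have $QC=K-W$. This matrix vanishes on every entry allowed by the mask. So the centered Gaussian variable $(Qx)_i$ is independent of $x_{S_i}$, and every square-integrable model that obeys the mask satisfies
$$\mathcal R(v,\phi)=\operatorname{Tr}Q=-\frac{d-k}{\sigma^2(1+\sigma^2)} .$$
Moreover,
$$\mathbb E|\nabla\phi|^2=\operatorname{Tr}(QCQ)=\frac{d-k}{1+\sigma^2}+\frac{\|W\|_F^2}{\sigma^2}.$$
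Inserting these in (2) gives the matching lower bound.

*Score matching.* Let $k$ be arbitrary. The score is $s=-x/\sigma^2+\xi$, where $\xi=\Pi x/(\sigma^2(1+\sigma^2))$. Hence
$$v_i^{\rm SM}=\mathbb E[s_i\mid x_{S_i}]=-x_i/\sigma^2+\mathbb E[\xi_i\mid x_{S_i}].$$
Since $\operatorname{Cov}(\xi_i,x_j)=\Pi_{ij}/\sigma^2$ and $\operatorname{Cov}(x_{S_i})\succeq\sigma^2I$,
$$\mathbb E\big|v^{\rm SM}+x/\sigma^2\big|^2\le\sigma^{-6}\sum_i\sum_{j\in S_i}\Pi_{ij}^2\le\sigma^{-6}(d+2k)\max_i\Pi_{ii}\to0 .$$
The field $\xi$ is the gradient of a polynomial, so
$$\mathcal E(-x/\sigma^2)=\mathbb E|\xi|^2=\frac{d}{\sigma^4(1+\sigma^2)}.$$
As $\sqrt{\mathcal E}$ is $1$-Lipschitz on $L^2(p)$, the second limit follows. $\square$
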